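# Stochastic gradient descent performs tractable variational inference if and only if P = PSPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steady state of continuous-time stochastic gradient descent (SGD) minimizes an average potential minus an entropy. For isotropic gradient noise, this potential is the loss. We prove that for non-isotropic noise, evaluating it is PSPACE-complete. Hardness holds at all low temperatures, even when the noise covariance is constant and differs only slightly from the identity. Fast convergence does not remove the obstruction: if one-way functions exist, SGD can mix in polynomial time to a steady state that is asymptotically singular to every polynomial-size energy-based model. Finally, predicting the long-run output of ordinary mini-batch SGD on a single ReLU neuron is PSPACE-hard, even when this output is the same for all initializations and all small learning rates. The cause is a limit cycle, which the noise drives and the loss uses as the clock of a computer.

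**Keywords:** stochastic gradient descent, variational inference, implicit regularization, out-of-equilibrium, Brownian motors, computational complexity

## 1 Introduction

We determine how hard it is to say what SGD minimizes. Chaudhari and Soatto (2018) observed that the steady state of continuous-time SGD solves

$$\rho^{\rm ss}=\arg\min_\rho\ \mathbb E_{x\sim\rho}\big[\Phi(x)\big]-\beta^{-1}\,\mathrm{Entropy}(\rho),\qquad \beta^{-1}=\frac{\eta}{2b},$$

where $\eta$ is the learning rate and $b$ is the batch-size. They argued that non-isotropic noise separates $\Phi$ from the loss $f$, and they sought an explicit expression for $\Phi$. The principle explains SGD only to the extent that $\Phi$ can be evaluated. We show that evaluating it is PSPACE-complete. Among exponentially many minima that are locally identical, SGD can choose by any rule computable in polynomial space.

The losses in this result mix slowly, so we next consider fast mixing. Up to a small Gaussian blur and four auxiliary weights, every efficiently samplable distribution, padded with constants, is a steady state reached in polynomial time. Taking a pseudorandom distribution shows that no efficient potential describes SGD even approximately.

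Our last result concerns the discrete algorithm. It uses one ReLU neuron, the squared loss, weight decay and a finite dataset, and its only randomness is the choice of mini-batches. The long-run prediction of this neuron can answer any PSPACE question.

## 2 Background on continuous-time SGD

For $f=\frac1N\sum_i f_i$, SGD draws $b$ indices $i_1,\dots,i_b$ with replacement and sets

$$x_{k+1}=x_k-\frac\eta b\sum_{j=1}^b\nabla f_{i_j}(x_k).\tag{1}$$

Its continuous-time model on $\mathbb R^d$ is

$$dx=-\nabla f(x)\,dt+\sqrt{2\beta^{-1}D}\;dW,\tag{2}$$

where $D$ is the covariance of the gradients. Chaudhari and Soatto found the spectrum of $D$ to be nearly constant during training. We take $D$ to be exactly constant and work in its eigenbasis. The *potential* is

$$\Phi(x)=-\beta^{-1}\log\rho^{\rm ss}(x).$$

If $D=cI$, then $\Phi=f/c$ up to a constant.

**Definition 1 (Non-isotropic noise).** A diagonal matrix $D$ is *$\varepsilon$-non-isotropic* if its entries lie in $[\varepsilon,1]$ and $D_{11}-D_{22}\ge\varepsilon$.

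This covers the nearly isotropic matrix $\mathrm{diag}(1,1-\varepsilon,1,\dots,1)$. It also covers matrices of low numerical rank, in which most eigenvalues equal $\varepsilon=d^{-100}$.

**Definition 2 (Tame family).** Let $f_n=\frac{\lambda_n}2|x|^2+g_n$ on $\mathbb R^{d_n}$, with $\lambda_n>0$, and let $0\prec D_n\preceq I$ be diagonal. The family is *tame* if:

- $d_n$, $\lambda_n$, $1/\lambda_n$, $\|D_n^{-1}\|$ and the first three derivatives of $g_n\in C^3$ are bounded by a polynomial in $n$;
- $\lambda_n$, $D_n$, $g_n(x)$ and $\nabla g_n(x)$ can be computed to $j$ bits in time polynomial in $n$, $j$ and the bit-length of $x$.

For such losses, (2) has a unique steady state, with a positive continuous density.

## 3 The potential of SGD is PSPACE-complete

We identify a language $\mathcal S$ with its indicator function.

**Theorem 3 (Every PSPACE rule is an implicit regularizer).** *Let $\mathcal S\in\mathrm{PSPACE}$, and let $\varepsilon=\varepsilon_n\le1/2$ be constant or inverse-polynomial. There are tame losses $f_n$ and efficiently computable points $x_{u,\alpha}$, for $u\in\{0,1\}^n$ and $\alpha\in\{0,1\}$, with the following properties.*

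*(i) Each $x_{u,\alpha}$ is a global minimizer of $f_n$. The functions $y\mapsto f_n(x_{u,\alpha}+y)$ all coincide on $|y|\le1/50$.*

*(ii) For every $\varepsilon$-non-isotropic $D$, every $\beta\ge1$ and every $u$,*

$$\Phi\big(x_{u,\,1-\mathcal S(u)}\big)\ \ge\ \Phi\big(x_{u,\,\mathcal S(u)}\big)+3 .$$

The proof is in Appendix D.1. The matching upper bound is proved in Appendix D.2.

**Theorem 4 (Polynomial space suffices).** *For a tame family at $\beta=1$, the value $\Phi(x)$ can be computed to $j$ bits in space polynomial in $n$, $j$, $|x|$ and the bit-length of $x$.*

Call a potential *tractable* if its differences between points of polynomial norm can be computed, with error at most $1$, in polynomial time. This does not ask for a normalizing constant or for a sampler. Under isotropic noise, every tame loss has a tractable potential.

**Corollary 5.** *All tame families have tractable potentials at $\beta=1$ if and only if $\mathrm P=\mathrm{PSPACE}$. With polynomial-size circuits in place of algorithms, the condition is $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. Both equivalences persist if the noise is restricted to $\mathrm{diag}(1,1-\varepsilon,1,\dots,1)$, for any fixed rational $\varepsilon\in(0,1/2]$.*

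**Remark 6 (Local geometry does not determine the choice).** The minima in Theorem 3 have the same loss, the same derivatives and the same noise. No local measure of flatness distinguishes them. This conclusion needs no complexity assumption.

**Remark 7 (Cooling does not help).** One loss works for all $\beta\ge1$. The same gap therefore appears in any pointwise zero-temperature limit of $\Phi$.

### 3.1 How a limit cycle computes

Let the loss confine four weights to a closed coil with unit tangent $\tau(s)$. Motion along the coil has temperature proportional to $T(s)=\tau^\top D\tau$, which oscillates when $D$ is non-isotropic. Add a small ripple to the loss that rises where $T$ is high and falls where $T$ is low. Forward barriers are now easier to cross than backward ones, so the weights circulate. This is the motor of Büttiker (1987) and Landauer (1988).

The remaining weights sit in double wells and store bits. As the motor passes successive arcs of the coil, it switches on terms of the loss that overwrite one bit at a time. Long arcs make the reaction on the motor weak.

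A steady state also reflects rare errors, so the computer must recover from every state. We make the ripple much shallower than the wells. Recovery and an entire computation then take much less time than the wait for an error.

## 4 Fast mixing does not make the potential tractable

Write $x=(z,v)$ with $z\in\mathbb R^4$, and let $D_v$ be the block of $D$ acting on $v$.

**Theorem 8 (Samplable distributions are steady states).** *Fix $\varepsilon$. From a Boolean circuit $G$ with values in $\{\pm1\}^n$, one can construct in polynomial time a tame loss in dimension $d=O(\mathrm{size}(G))$ with the following properties, for $\beta=1$ and every $\varepsilon$-non-isotropic $D$.*

*(i) Let $\pi$ be the $z$-marginal of $\rho^{\rm ss}$. Let $\nu$ be the law of*

$$(G(u),-1,\dots,-1)+\mathcal N(0,D_v/\beta_0),$$

*where $u$ is uniform and $\beta_0=\lceil C_\varepsilon\log d\rceil$. Then $\|\rho^{\rm ss}-\pi\otimes\nu\|_{\rm TV}\le1/d$.*

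*(ii) There is a convex set containing the origin and all but $e^{-d}$ of the mass of $\rho^{\rm ss}$, from every point of which SGD mixes in polynomial time. Precisely, the law of (2) averaged over $[0,t]$ is within $1/d$ of $\rho^{\rm ss}$ in total variation for all $t\ge\mathrm{poly}(d)$.*

The proof is in Appendix D.3. Part (i) describes all the weights. The seed $u$ and the intermediate values of the circuit have been erased, so no hidden coordinate remains for a potential to inspect.

An *explicit model* is a density $q_n\propto e^{-\Psi_n}$ on a cube of polynomial side in weight space, where a polynomial-size circuit computes $\Psi_n$ from polynomially many bits of the weights. The circuit may depend on the loss in any way. Under isotropic noise, the loss itself gives an explicit model within $o(1)$ of $\rho^{\rm ss}$.

**Corollary 9 (No approximate potential).** *Suppose that one-way functions secure against polynomial-size circuits exist. For every fixed $\varepsilon$, there are tame losses that mix in polynomial time, as in Theorem 8(ii), and satisfy*

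$$\|\rho^{\rm ss}_n-q_n\|_{\rm TV}\to1$$

*for all $\varepsilon$-non-isotropic $D_n$ and all explicit models $q_n$.*

See Appendix D.4 for the proof.

## 5 SGD on a single neuron is PSPACE-hard to predict

We return to the algorithm (1). Let $\sigma(t)=\max(t,0)$, with the convention $\sigma'(0)=1/2$, and let

$$f_i(x)=\tfrac12\big(\sigma(\xi_i\cdot x)-y_i\big)^2+\tfrac12|x|^2.\tag{3}$$

**Theorem 10 (One neuron suffices).** *Fix $\mathcal S\in\mathrm{PSPACE}$ and a batch-size $b$. From $u\in\{0,1\}^n$, one can compute in polynomial time a dataset $(\xi_i,y_i)_{i\le N}$, a test input $\xi_*$ and a number $\eta_0\ge1/\mathrm{poly}(n)$ with the following property. For every learning rate $\eta\le\eta_0$ and every initialization, SGD on (3) satisfies*

$$\liminf_{k\to\infty}\ \mathbb P\Big(\big|\sigma(\xi_*\cdot x_k)-\mathcal S(u)\big|\le\tfrac1{10}\Big)\ \ge\ 1-10^{-\eta_0/\eta}.$$

The proof is in Appendix D.5.

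**Remark 11 (No prior reproduces SGD).** Suppose an efficient procedure turned the dataset and hyper-parameters into a circuit $\Psi$ on discretized weights and latent variables. Suppose also that a sample from $e^{-\Psi}$ gave the above prediction with probability $2/3$. Such a distribution can be sampled approximately in randomized polynomial time with an NP oracle (Jerrum et al., 1986). We would obtain $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\mathrm{NP}}$, and the polynomial hierarchy would collapse. The same holds for minimizing an efficiently computable regularized loss.

## 6 Related work

**Steady states of SGD:** The potential is explicit for quadratic losses (Mandt et al., 2017; Kunin et al., 2021) and for some models with symmetries (Ziyin et al., 2023). Chaudhari and Soatto (2018) give a formal line integral for it. Their analysis assumes a divergence-free force, which we do not impose. At low temperature, Hu et al. (2019) and Azizian et al. (2024) describe SGD through large-deviation transition costs. Theorem 3 shows that no general description of $\Phi$ can be evaluated efficiently unless $\mathrm P=\mathrm{PSPACE}$.

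**Implicit regularization:** Damian et al. (2021) and Li et al. (2022) give examples in which noise makes SGD cycle along minimizers. These exclude a regularizer that decreases along trajectories. They leave open whether a simple potential describes the long-run distribution.

**Complexity of dynamics:** Chatziafratis et al. (2019) encode polynomial-space computation in online gradient descent, using a prescribed initialization and order of examples. Abbe and Sandon (2020) emulate learning algorithms with specially initialized networks. Our examples are sampled independently and our initialization is arbitrary. For deterministic gradient descent on smooth losses over a box, finding some approximate resting point lies in $\mathrm{PPAD}\cap\mathrm{PLS}$ (Fearnley et al., 2021).

The closest result is that of Braverman et al. (2015), who determine the space complexity of invariant measures of general maps with Gaussian noise. Theorem 4 is a continuous-time counterpart of their upper bound. Their lower bound is free to choose the map. Ours must use a gradient drift, whose potential is trivial to compute under isotropic noise.

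**Brownian machines:** Transport by uneven temperature is due to Büttiker (1987) and Landauer (1988). Filliger and Reimann (2007) obtain a torque from two temperatures, and Bennett (1982) discusses computers driven by Brownian motion. We build on these ideas. The additional work is to realize a self-correcting computer in one fixed loss and to control its steady state in growing dimension.

## 7 Discussion

These are worst-case results, and they do not say that natural datasets contain such machines. They show that a useful formula for $\Phi$ must rely on properties of the data. Smoothness, weight decay and nearly isotropic noise are not enough, even together with fast mixing.

The time scales in Theorems 3 and 10 are exponential. The polynomial-time statement, Theorem 8, is proved only for the continuous-time model.

## Appendix A. A loss that runs a program

Below, $c$ and $C$ denote small and large positive absolute constants.

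A *program* is a list of $P$ instructions acting on a word $w\in\{\pm1\}^{d-4}$. An instruction is one of the following:

- a *gate* $w_k\leftarrow\mathsf g(w_i,w_j)$, where $\mathsf g$ is any Boolean function and $k\notin\{i,j\}$;
- a *toss*, which replaces $w_k$ by a fair coin.

We use parameters satisfying

$$\delta\le\delta_0=10^{-3},\quad a\le c\varepsilon^2\delta^2,\quad \ell\ge\frac{Cd}{a\varepsilon^2},\quad m\ge(P+1)\ell,\quad R\ge Cm,\quad\beta\ge\frac C{a\varepsilon^2},\tag{A1}$$

with $\ell,m,R$ integers. Only $a,\ell,m$ enter the loss. Put

$$H=\beta e^{\beta a/\varepsilon},\qquad \mathcal B_R=\{|z|\le R,\ |v|_\infty\le R\}.$$

**The coil.** Let $\Gamma$ be the image of

$$\gamma(s)=\big(\cos s,\ \sin s,\ m\cos(s/m),\ m\sin(s/m)\big),\qquad s\in\mathbb R/2\pi m\mathbb Z .$$

We have $|\gamma'|^2=2$ and $|\gamma''|\le\sqrt2$. Also, $|\gamma(s)-\gamma(s')|\ge\frac2\pi|s-s'|$ for $|s-s'|\le\pi m$.

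Let $r(z)=\mathrm{dist}(z,\Gamma)$. If $r<1/10$, any two nearest points have parameters within $\pi/10$, and $|z-\gamma(s)|^2$ has second derivative at least $2$ between them. The nearest point $\gamma(s(z))$ is therefore unique. By the implicit function theorem,

$$\nabla s=\frac{\gamma'(s)}{2-\langle z-\gamma(s),\gamma''(s)\rangle},\qquad \tfrac13\le|\nabla s|^2\le1,\qquad\nabla s\perp\nabla r.\tag{A2}$$

The derivatives of $s$ and $r^2$ are bounded uniformly in $m$. Both functions can be computed by a grid search followed by bisection.

**Profiles.** Fix nonnegative $C^{20}$ piecewise polynomials with rational data, as follows.

- $\phi$ is even and nonincreasing on $[0,\infty)$. It equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$.
- $U$ is nondecreasing. It vanishes on $[0,2]$ and equals $y^2/2$ for $y\ge3$.
- $V$ is even. It equals $(y-1)^2/2$ on $[\frac14,2]$ and $y^2/2$ for $y\ge3$. It has $-1\le V'\le0$ on $[0,1]$ and $V'\ge0$ on $[1,\infty)$.
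- $Q$ is supported in $[-3,\frac12]$ and nonincreasing on $[-2,\infty)$, with $Q'\le-2$ on $[-2,\frac14]$.

If instruction $p$ is a gate, set

$$E_p(v)=\sum_{\alpha,\alpha'=\pm1}\phi(v_i-\alpha)\,\phi(v_j-\alpha')\,Q\big(\mathsf g(\alpha,\alpha')\,v_k\big).$$

If it is a toss, set $E_p(v)=v_k^2/2-V(v_k)$.

Let $o_p=2\pi\ell(p-1)$. The *window* $\chi_p(s)=\phi\big((s-o_p-3\ell)/4\ell\big)$ is supported in $o_p+[\ell,5\ell]$ and equals $1$ on $o_p+[2\ell,4\ell]$. The loss is

$$\begin{aligned}f(z,v)={}&m^2U(|z|/m)+\sum_iV(v_i)+\big(1-\phi(10r)\big)C_*\\&+\phi(10r)\Big[\tfrac12r^2+a(1-\sin2s)+\sum_p\chi_p(s)E_p(v)\Big].\end{aligned}\tag{A3}$$

Here $C_*$ is an absolute constant that bounds the bracket for $r\le1/10$. It exists because the windows are disjoint.

We record three properties.

**(F1)** We have $f=\frac12|x|^2+g$, where $g$ is a constant plus $O(d+P)$ terms. Each term depends on at most seven variables and is compactly supported in them. Moreover, $|\nabla g|\le R/4$ and $\|\nabla^2f\|,\|\nabla^3f\|\le C$.

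**(F2)** If $p$ is a nearest point of $\Gamma$ to $z$, then $\langle\nabla_zf,z-p\rangle\ge0$. For $r<1/10$, this follows from (A2) and the choice of $C_*$. Elsewhere only $U$ contributes, and only where $|z|\ge|p|$.

**(F3)** The steady state of (2) lies in $\mathcal B_{R/2}$, except with probability $e^{-\beta m}$. A solution started in $\mathcal B_{R/2}$ lies in $\mathcal B_R$ at any given time, with the same exception. Indeed, $x(t)$ is a convex combination of $x(0)$ and values of $-\nabla g$, plus a Gaussian of covariance at most $I/\beta$.

## Appendix B. The dynamics executes the program

We treat the diffusion (2) and the following discrete processes together. Throughout, $D$ is $\varepsilon$-non-isotropic and $\theta=R^{-C}$. An *admissible chain* is an adapted process

$$x_{k+1}=x_k-\eta\big(\nabla f(x_k)+h_k\big)+\zeta_k,$$

where $h_k$ is determined by the past and

$$|h_k|\le\theta,\quad \mathbb E_k\zeta_k=0,\quad|\zeta_k|\le\frac\theta\beta,\quad\Big\|\mathbb E_k\zeta_k\zeta_k^\top-\frac{2\eta}\beta D\Big\|\le\frac{\theta\eta}\beta.\tag{B1}$$

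Step $k$ occurs at time $k\eta$, and times are rounded to whole steps.

### B.1 Basic estimates

The *drift* of a real process is its Itô drift, or $\eta^{-1}$ times its conditional mean increment. Let

$$\mathcal L\psi=-\nabla f\cdot\nabla\psi+\beta^{-1}\mathrm{tr}(D\nabla^2\psi).$$

Conditions (B1) force $\eta\le\theta^2/(\varepsilon\beta)$. In $\mathcal B_{R+1}$, a step therefore has length at most $2\theta/\beta$ and second moment $2\eta\beta^{-1}(D+O(\theta))$.

Suppose $\psi$ depends on at most four coordinates, and $\|\nabla^j\psi\|\le A\beta^{j-1}$ for $j=1,2,3$ within distance $1/\beta$ of the current point. Taylor's formula gives

$$\text{drift of }\psi(x)=\mathcal L\psi+O(\theta A).\tag{B2}$$

The conditional variance per unit time is $O(A^2/\beta)$. For the diffusion, (B2) has no error term.

Call a real process *quiet* if its martingale part oscillates by at most $\delta$ on every unit time interval.

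**Barrier principle.** Let $Y$ be quiet, with jumps smaller than $\delta$ and drift at most $-2\delta$ on $[y_1,y_2]$. During a stay of length $t$ in this interval, $Y$ gains at most $\delta(1-t)$. Hence, starting below $y_2-2\delta$, it reaches $(-\infty,y_1]$ within time $1+(y_2-y_1)/\delta$. Afterwards it remains below $y_1+2\delta$.

**Lemma 12 (No traps).** *Let $y$ be a block of $j\in\{1,4\}$ coordinates, let $\Sigma\subset\mathbb R^j$ be compact, and put $Y=\mathrm{dist}(y,\Sigma)$. Let $\tau$ be a stopping time. Suppose that before $\tau$ we have $Y>\delta$, $x\in\mathcal B_{R+1}$, and $\langle\nabla_yf,y-p\rangle\ge0$ for all nearest points $p\in\Sigma$. If $Y(0)\le Y_*$ with $1\le Y_*\le3R$, then*

$$\mathbb P\Big(\tau\le\frac{4Y_*^2}{\varepsilon\beta a^2}\log\frac1{p_0}\Big)\ge p_0,\qquad p_0=\frac12\Big(\frac\delta{2Y_*}\Big)^{(j-1)/\varepsilon}e^{-\beta a}.$$

*Proof.* Put $K=(j-1)/\varepsilon$, $\lambda=a/Y_*$ and $Z=(\delta/2Y)^Ke^{-\beta\lambda Y}$. Then $Z=\max_pZ_p$, where $Z_p$ has $|y-p|$ in place of $Y$. At a nearest point $p$, with $\omega=K/Y+\beta\lambda$,

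$$\mathcal LZ_p\ge\beta^{-1}\omega\Big(\varepsilon\omega-\frac{j-1}Y\Big)Z_p\ge\varepsilon\beta\lambda^2Z_p .$$

The error in (B2) is $O(\theta\beta Z_p)$. So $Z$ has drift at least $\mu Z$, where $\mu=\varepsilon\beta\lambda^2/2$. For a chain this follows from $Z\ge Z_p$. For the diffusion, $Z$ is locally semiconvex, so the inequality holds in distributions and Itô's formula applies after mollification.

Thus $e^{-\mu t/2}Z$, stopped at $\tau$, is a submartingale. Unless $\tau=0$, it is bounded by $1$. Hence $2p_0\le Z(0)\le\mathbb P(\tau\le t)+e^{-\mu t/2}$, which gives the claim. ∎

### B.2 The clock

We lift $s$ to $\mathbb R$ along the trajectory. Let $t_1=R^{C/\varepsilon}H^C$.

**Proposition 13 (The clock is regular).** *Start anywhere in $\mathcal B_R$ and let $\mathcal T\ge t_1$. Except with probability $Cd\,\mathcal Te^{-c\beta\delta^2}$, the following hold on $[t_1,\mathcal T]$.*

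- *(R1) $r\le5\delta$, and $s$ moves by at most $2\delta$ in unit time.*
- *(R2) $s$ never falls $\ell/2$ below an earlier value.*
- *(R3) $s$ gains at least $1$ over each interval $[t_1+jH^6,\,t_1+(j+1)H^6]$.*
- *(R4) $|v|_\infty\le4$, and every $v_i$ is quiet.*

*Proof.* **Noise.** Consider $v_i$, $|z|$, $r$ and $s$. Accumulate the martingale parts of the last three only while $|z|\ge1$, $\delta\le r\le1/20$ and $r\le1/20$, respectively. Stop when one of these processes ceases to be quiet or $x$ leaves $\mathcal B_{R+1}$.

A martingale with jumps at most $J$ and total conditional variance at most $S$ ever exceeds $y$ with probability at most $e^{-y^2/(2S+2Jy)}$ (Freedman, 1975). So quietness fails before $\mathcal T$ with probability at most $Cd\mathcal Te^{-c\beta\delta^2}$.

**Confinement.** The drifts of $|z|$ above $3m$ and of $|v_i|$ above $3$ are at most $-1$. The barrier principle keeps $x$ in $\mathcal B_{R+1}$, and gives $|v|_\infty\le3+2\delta$ from time $t_1$ on.

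By (F2), Lemma 12 applies to $z$, with $\Sigma=\Gamma$ and $Y_*=3R$. Repeat it $\lceil\beta/p_0\rceil$ times. Except with probability $e^{-\beta}$, we either stop or reach $r\le\delta$ before $t_1$.

On $[3\delta,1/40]$, the drift of $r$ is $-r+O(1/(\beta\delta)+\theta)\le-2\delta$. So $r\le5\delta$ thereafter. By (A2), whatever the value of $v$,

$$\mathcal Ls=|\nabla s|^2\big(2a\cos2s+O(1/\ell)\big)+O(1/\beta),\qquad\nabla s^\top D\nabla s=|\nabla s|^2\,T(s),\tag{B3}$$

where $T=\frac12\gamma'^\top D\gamma'$. The drift of $s$ is thus $O(a)$. This proves (R1) and (R4).

**The motor.** Write $T=A(s)-B\cos2s$, where $B=(D_{11}-D_{22})/4\ge\varepsilon/4$. Then $A,T\in[\varepsilon,1]$ and $|A'|\le1/m$. We have

$$\frac{2\cos2s}T=\frac{2\cos2s}A+\frac{2B\cos^22s}{AT}.$$

Integrate the first term by parts and use $AT\le1$ in the second. For $s'\ge s$,

$$\int_s^{s'}\frac{2\cos2t}{T(t)}\,dt\ge\Big(B-\frac1{m\varepsilon^2}\Big)(s'-s)-\frac3\varepsilon\ge\frac\varepsilon8(s'-s)-\frac3\varepsilon .$$

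This is the only use of non-isotropy.

Set $\kappa=a\varepsilon/16$ and define $\Theta$ by $\Theta'=\kappa-2a\cos(2s)/T$. Then $|\Theta'|,|\Theta''|\le1$, and

$$\Theta(s')-\Theta(s)\le3a/\varepsilon-\kappa(s'-s)\qquad(s'\ge s).$$

The decreasing function $\psi(s)=\int_s^\infty e^{\beta\Theta}$ therefore satisfies

$$\beta^{-1}e^{\beta\Theta}\le\psi\le H^3e^{\beta\Theta}.$$

When (B3) is inserted into (B2), the ripple cancels. The drift of $\psi(s)$ is

$$-e^{\beta\Theta}\Big[\kappa T|\nabla s|^2+O\big(\ell^{-1}+\beta^{-1}+\theta\big)\Big]\le-c\kappa\varepsilon\,e^{\beta\Theta}\le-H^{-4}\psi .$$

So $e^{t/H^4}\psi(s)$ is a supermartingale until we stop. From any given time, the probability of ever losing $\ell/4$ is at most

$$\psi(s)/\psi(s-\ell/4)\le H^7e^{-\beta\kappa\ell/4}\le e^{-\beta}.$$

The probability of gaining less than $1$ in time $H^6$ is at most

$$e^{-H^2}\psi(s)/\psi(s+1)\le e^{\beta-H^2}\le e^{-\beta}.$$

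Union bounds over the starting times $t_1+j$ and $t_1+jH^6$ give (R2) and (R3). ∎

### B.3 The register

Assume (R1)–(R4). Cut time at the first passages of $s$ through the levels $o_1,\dots,o_{P+1}$ modulo $2\pi m$. *Stage $p$* runs from $o_p$ to $o_{p+1}$. The *idle stage* runs from $o_{P+1}$ to $2\pi m$. Stages $1,\dots,P$ and the idle stage form a *lap*.

The regularity of the clock has these consequences.

- In stage $p$, only $\chi_p$ can be nonzero. It equals $1$ for a time at least $\ell/2$, between the passages through $o_p+3\ell$ and $o_p+4\ell$.
- All windows vanish during the last $\ell/2$ time units of stage $p$. They also vanish throughout the idle stage, which lasts at least $\ell$.
- A lap takes between $m$ and $8mH^6$ time units. Its non-idle part takes at most $8P\ell H^6$.

**Lemma 14 (Gates are executed).** *Consider a program without tosses. Suppose each $v_i$ comes within $3\delta$ of a sign $w_i$ during some idle stage. Then the subsequent stages run the program repeatedly from $w$. After each stage, $v$ is within $5\delta$ of the current word in the maximum norm. A coordinate stays within $5\delta$ of its value throughout any stage that does not change this value.*

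*Proof.* We argue by induction over the stages. The factors $\phi$ in $E_p$ are constant near $\pm1$, so a gate exerts no force on its inputs. It reduces to $Q(\alpha v_k)$, where $\alpha$ is its correct output, and this vanishes near $v_k=\alpha$. Every coordinate whose value is not being changed thus has drift $-(v_i-w_i)+O(\theta)$ near $w_i$. The barrier principle, with $y_1=3\delta$, keeps it within $5\delta$ of $w_i$ until its value is next changed.

Suppose now that $v_k$ must change, and put $y=\alpha v_k$. Since $Q'\le0$ on $[-2,\infty)$, the barrier $y\ge-1-5\delta$ persists. While $\chi_p=1$, the drift of $y$ is $-V'(y)-Q'(y)+O(\theta)$, which is at least $2\delta$ on $[-2,1-3\delta]$. So $y$ comes within $3\delta$ of $1$ in time $1+3/\delta\le\ell/2$. From then on the first paragraph applies. ∎

**Proposition 15 (Recovery from any state).** *Suppose a program without tosses defines a map on words with exactly one cycle. Let $\mathcal T=R^{C/\varepsilon}H^{Cd}$ and start anywhere in $\mathcal B_R$. Except with probability $Cd\,\mathcal Te^{-c\beta\delta^2}$, the process enters this cycle, follows it as in Lemma 14 up to time $\mathcal T$, and completes it at least once.*

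*Proof.* In an idle stage, Lemma 12 applies to each $v_i$, with $\Sigma=\{\pm1\}$ and $Y_*=3$. One attempt takes time $O(1/(a\varepsilon))$, so the stage has room for one attempt per bit, in succession.

Count a violation of (R1)–(R4) as a success. Given the past, all the attempts then succeed with probability at least $(e^{-\beta a}/2)^d\ge H^{-d}$. Except with probability $e^{-\beta}$, this happens within $\lceil\beta H^d\rceil$ laps. On the event of Proposition 13, Lemma 14 then applies. A further $2^d$ laps suffice to enter the cycle and complete it. ∎

## Appendix C. Bounds on the transition density

**Lemma 16.** *Suppose $\|\nabla^2f\|,\|\nabla^3f\|\le L$ with $L\ge1$. Let $\beta\ge1$, $\varepsilon I\preceq D\preceq I$ and $t\in[\frac1{16L},\frac1{8L}]$. The transition density of (2) satisfies*

$$|\nabla_xp_t(y,x)|\le(C\beta L/\varepsilon)^d,$$

$$p_t(y,x)\ge\exp\Big(-\frac C\varepsilon\big(d+\beta L|x-y|^2+\beta|\nabla f(x)|^2\big)\Big).$$

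*In particular, $\rho^{\rm ss}$ is $(C\beta L/\varepsilon)^d$-Lipschitz.*

*Proof.* Write the noise accumulated by time $t'\le t$ as $(t'/t)\xi+B(t')$. Here $\xi\sim\mathcal N(0,2tD/\beta)$ has density $\varphi$, and $B$ is an independent bridge.

Fix $B$. By Gronwall's inequality, the map $\xi\mapsto x(t)$ has derivative within $1/4$ of the identity and bounded second derivative. It therefore has a $2$-Lipschitz inverse $\Xi$, and

$$p_t(y,x)=\mathbb E_B\big[\varphi(\Xi(x))\det\nabla\Xi(x)\big],\qquad 2^{-d}\le\det\nabla\Xi\le2^d.$$

Differentiation gives the first bound.

For the second, take $\xi=x-y$. The resulting path stays within $\frac87\Delta$ of $x$, where $\Delta=|x-y|+\sup|B|+t|\nabla f(x)|$. Hence $|\Xi(x)|\le4\Delta$. With probability at least $1/2$ we have $\sup|B|^2\le Cdt/\beta$. Substituting into the formula for $p_t$ finishes the proof. ∎

## Appendix D. Proofs

### D.1 Theorem 3

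**The program.** Take a polynomial-space machine for $\mathcal S$ that halts within $2^j-2$ steps, where $j=\mathrm{poly}(n)$. Consider states $(u,\alpha,t,\mathsf C)$, where $t\in\mathbb Z/2^j\mathbb Z$ and the string $\mathsf C$ has room for a configuration. One update performs the applicable action below and then increments $t$.

- If $t=0$, increment $u$ modulo $2^n$ and load its initial configuration into $\mathsf C$.
- If $0<t<2^j-1$, advance $\mathsf C$ by one step. Invalid and halted configurations stay fixed.
- If $t=2^j-1$, record in $\alpha$ whether $\mathsf C$ accepts, and blank $\mathsf C$.

This map has one cycle. Its states with $t=0$ are exactly $(u,\mathcal S(u),0,\text{blank})$.

A program of polynomial length computes the update in scratch bits, copies it to the state bits, and resets the scratch bits to $-1$. The program also has one cycle. Let $w_{u,\alpha}$ encode $(u,\alpha,0,\text{blank})$ with the scratch bits reset. This word lies on the cycle if and only if $\alpha=\mathcal S(u)$.

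**The points.** Put $s_*=2\pi m-\pi\ell+\pi/4$ and $x_{u,\alpha}=(\gamma(s_*),w_{u,\alpha})$. All windows vanish near $s_*$, and $\sin2s_*=1$. Formula (A3) gives $f\ge0=f(x_{u,\alpha})$, and proves (i).

**Parameters.** Take

$$\delta_1=c\varepsilon/d,\qquad a=c\varepsilon^2\delta_1^2/d,$$

and choose $\ell,m,R$ of polynomial size satisfying (A1). For all $\beta$ above a polynomial $\beta_0$, we have $\log\mathcal T\le Cd\beta a/\varepsilon$. Proposition 15 then fails with probability at most $e^{-c\beta\delta^2}$, for both $\delta=\delta_0$ and $\delta=\delta_1$. By (F3), we may apply it to the stationary process.

**Wrong answers.** Use $\delta_0$. If $x(\mathcal T)$ is within $1/50$ of $x_{u,\alpha}$ on the good event, then the current stage is idle and $w_{u,\alpha}$ is on the cycle. So for $\alpha\ne\mathcal S(u)$, this ball has stationary mass at most $e^{-c\beta}$.

Put $\varrho=\rho^{\rm ss}(x_{u,\alpha})$ and $\Lambda=(C\beta/\varepsilon)^d$. By Lemma 16, the density is at least $\varrho/2$ within distance $\min(1/50,\varrho/2\Lambda)$. Hence $\varrho\le Cd\Lambda e^{-c\beta/(d+1)}$. After increasing $\beta_0$, we obtain $\Phi(x_{u,\alpha})\ge c_1/d$, where $c_1$ does not depend on the choice of $\delta_1$.

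**Right answers.** Use $\delta_1$, and let $\alpha=\mathcal S(u)$. With probability at least $1/2$, the clock passes $s_*$ while the word is $w_{u,\alpha}$. The process then spends a unit of time within $15\delta_1\sqrt d$ of $x_{u,\alpha}$. This ball therefore has stationary mass at least $1/(2\mathcal T)$. Since $\nabla f(x_{u,\alpha})=0$, Lemma 16 gives

$$\Phi(x_{u,\alpha})\le\frac{\log2\mathcal T}\beta+\frac C\varepsilon\Big(\frac d\beta+d\delta_1^2\Big)\le\frac{c_1}{2d}.$$

Finally, set $f_n=\beta_0f$. The steady state of $f_n$ at $\beta$ is that of $f$ at $\beta_0\beta$. The gap becomes $\beta_0c_1/(2d)$, which is at least $3$ after one more increase of $\beta_0$. ∎

### D.2 Theorem 4 and Corollary 5

Here "poly" refers to all the parameters in Theorem 4. As in (F3), half the mass of $\rho^{\rm ss}$ lies in a ball of polynomial radius. Lemma 16 shows that $\rho^{\rm ss}(x)\ge2^{-\rm poly}$ and that $\rho^{\rm ss}$ is $2^{\rm poly}$-Lipschitz. It therefore suffices to compute the mass of a cube of side $2^{-\rm poly}$, with error $2^{-\rm poly}$.

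**Finite time.** In the coordinates $D^{-1/2}x$, the noise is isotropic. The drift is $-\lambda_n$ times the position, plus a field bounded by a polynomial $L$. Couple two copies by reflection (Lindvall and Rogers, 1986). Until they meet, their distance obeys

$$d\Delta\le(2L-\lambda_n\Delta)\,dt+2\sqrt2\,dW.$$

Put $S(y)=(2Ly-\lambda_ny^2/2)/4$. Define $\psi$ by $\psi(0)=0$ and $\psi'(y)=\frac14e^{-S(y)}\int_y^\infty e^S$. Then $0\le\psi'\le2^{\rm poly}$, and $\psi(\Delta)$ has drift at most $-1$. The mean meeting time is thus at most $2^{\rm poly}\Delta(0)$. So the law started at $0$ has the required accuracy at some time $t=2^{\rm poly}$.

**Finite state space.** The Euler scheme with a small step $h$ has polynomially bounded second moments. By Girsanov's formula, the relative entropy of its interpolation with respect to (2) on $[0,t]$ is at most $th\cdot\mathrm{poly}$. Take $h=2^{-\rm poly}$.

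The Gaussian transition kernel of this scheme is $\mathrm{poly}/\sqrt h$-Lipschitz in total variation. We may therefore round to a grid of mesh $2^{-\rm poly}$ before each step, taking the target cube to be a union of cells. By Chebyshev's inequality, we may also truncate to a box of side $2^{\rm poly}$.

This leaves a Markov chain on $2^{\rm poly}$ states whose entries can be computed in polynomial space. Recursive squaring computes an entry of its $2^{\rm poly}$-th power with polynomial depth. Each level at most triples the row-sum error, apart from rounding, so polynomially many bits suffice. This proves Theorem 4.

Theorem 4 gives the "if" parts of Corollary 5. For the converses, Theorem 3 decides $\mathcal S(u)$ from the sign of $\Phi(x_{u,0})-\Phi(x_{u,1})$. The density bounds above allow both points to be rounded to polynomially many bits. ∎

### D.3 Theorem 8

Constants may now depend on $\varepsilon$. By padding, assume that $d$ is large.

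The program tosses the seed $u$, evaluates $G$, and resets every non-output bit to $-1$. It writes each bit before reading it, and has $P\le2d$.

Take $\delta=\delta_0$, a small constant $a$, and $\beta=\beta_0=\lceil a^{-1}\log d\rceil$. Then $d\le H\le\mathrm{poly}(d)$. Choose

$$\ell\in[H^{30},2H^{30}],\qquad m=\ell^2,\qquad R=Cm,\qquad\mathcal T=t_1+mH^9.$$

Proposition 13 fails with probability at most $H^Ce^{-c\beta}$, where $c,C$ do not depend on $a$. We fix $a$ so small that this is at most $H^{-2}$. The loss in the theorem is $\beta_0f$ at inverse temperature $1$, which gives the same process up to a change of time.

**Decoupling the clock.** Define a second process by deleting $\sum_p\chi_pE_p$ from the loss in the equation for $z$, from time $t_1$ on. The equation for $v$ is unchanged.

Stop both processes when (R1)–(R3) first fail. Until then, their drifts differ by $O(1/\ell)$, and only outside idle stages. There are at most $H^9+2$ laps, so the total non-idle time is at most $C\ell H^{16}$. By Girsanov's formula, the relative entropy of the stopped laws is at most $C\beta H^{16}/\ell$. Pinsker's inequality and Proposition 13 show that the full path laws differ by $O(H^{-2})$.

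**The register given the clock.** In the second process, condition on the past at $t_1$ and on a subsequent clock path satisfying (R1)–(R3). As in the proof of Proposition 13, we may assume $|v(t_1)|_\infty\le3+2\delta$. Since $D$ is diagonal, the noise driving $v$ is still Brownian. So (R4) holds with conditional probability $1-O(H^{-2})$.

In any interval of length $\ell/2$ on which all windows vanish, repeated use of Lemma 12 brings a given bit within $\delta$ of a sign, except with probability $e^{-H}$. This supplies the hypothesis of Lemma 14 in the first full lap, and restores it after every toss.

During a toss, $v_k$ evolves independently of the other bits and has an odd drift. While $\chi_p=1$, it is an Ornstein–Uhlenbeck process centered at $0$. After time $\ell/2$, its conditional law is within $e^{-H}$ of a centered Gaussian. Odd drifts preserve symmetric laws, so the resulting sign is a fair coin, given the past, up to this error.

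From the second full lap on, the word $w$ at the start of any given idle stage therefore has the law of $(G(u),-1,\dots,-1)$, up to $O(H^{-2})$. On the good event, $v$ then follows

$$dv=-(v-w)\,dt+\sqrt{2D_v/\beta}\,dW.$$

At each time at least $\ell$ into such a stage, the conditional law of $v$ is within $O(H^{-2})$ of $\nu$. All other times form a fraction $O(H^{-3})$ of $[t_1,\mathcal T]$.

The time-averaged joint law is thus within $O(H^{-2})$ of the product of its $z$-marginal and $\nu$. Starting from $\rho^{\rm ss}$ and using (F3) proves (i).

**Mixing.** Let $\bar P$ be the transition kernel averaged over $[0,\mathcal T]$. Start in $\mathcal B_R$, and let $\tau$ be the first passage through $s_*$ in the second full lap. Up to an error $O(H^{-2})$, we have $\tau\le\mathcal T-1$, $|z(\tau)-\gamma(s_*)|\le1$ and $v(\tau)\sim\nu$.

Near $\gamma(s_*)$ the drift of $z$ is bounded, and all windows are at distance at least $\ell$. Except with probability $e^{-\ell}$, the blocks $z$ and $v$ therefore evolve for the next unit of time as independent diffusions with all windows deleted. By Lemma 16 in dimension four, the density of this $z$-diffusion is at least $e^{-C\beta}$ on the unit ball around $\gamma(s_*)$, for a fixed interval of times.

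Consequently, for all $x,x'\in\mathcal B_R$, the measures $\bar P(x,\cdot)$ and $\bar P(x',\cdot)$ share mass at least

$$p_1=ce^{-C\beta}/\mathcal T\ge1/\mathrm{poly}(d).$$

For $x\in\mathcal B_{R/2}$, coupling with a stationary copy and using (F3) gives

$$\|\bar P^j(x,\cdot)-\rho^{\rm ss}\|_{\rm TV}\le(1-p_1)^j+2je^{-\beta m}.$$

This is at most $1/(2d)$ for some polynomial $j$. The kernel $\bar P^j$ shifts time by an independent amount of at most $j\mathcal T$. Such a shift changes an average over $[0,t]$ by at most $j\mathcal T/t$. This proves (ii), with the set $\mathcal B_{R/2}$. ∎

### D.4 Corollary 9

The assumption yields a pseudorandom generator $G$ from $\lfloor n/2\rfloor$ to $n$ bits, secure against polynomial-size circuits (Håstad et al., 1999). Apply Theorem 8 to $G$.

Define $\nu'$ as $\nu$, with a uniform string in place of $G(u)$. It has an explicit product density. Let $\mathcal R$ be the set of $v$ whose first $n$ signs lie in the range of $G$. Then $\nu(\mathcal R)\to1$ and $\nu'(\mathcal R)\le2^{-n/2}$.

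Given an explicit model $q$, consider for each $z$ the test

$$q(v\mid z)\ge2^{n/4}\nu'(v).$$

Hard-wire the relevant bits of $z$ and the logarithm of the conditional normalizing constant. A polynomial-size circuit can then perform the comparison up to a factor $2$. Let $A_z$ be the set it accepts, with all points outside the cube of $q$ rejected. Then

$$\nu'(A_z)\le2^{1-n/4},\qquad q(\mathcal R\setminus A_z\mid z)\le2^{1-n/4}.$$

A distinguisher can pad its input, add Gaussian noise to sufficient precision, and run this circuit. Pseudorandomness therefore forces $\sup_z\nu(A_z)\to0$.

By Theorem 8(i), the set $\{(z,v):v\in\mathcal R\setminus A_z\}$ has $\rho^{\rm ss}$-mass tending to $1$. Its $q$-mass tends to $0$. ∎

### D.5 Theorem 10

Use the program of Appendix D.1 with $u$ hard-wired. On its cycle, no instruction changes the answer bit, which is $+1$ if $\mathcal S(u)=1$ and $-1$ otherwise. Take $D=\mathrm{diag}(1,\frac14,1,\dots,1)$, $\varepsilon=\frac14$ and $\delta=\delta_0$, with $a,\ell,m$ as in Appendix D.1. We construct a dataset on which SGD is an admissible chain for $f=\frac12|x|^2+g$.

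**Ridge functions.** We use Fourier approximation in the manner of Barron (1993). By (F1), each nonconstant term of $g$ has at most seven variables, and its Fourier transform is bounded by $m^C(1+|\omega|)^{-20}$. Periodize each term with period $2\pi R$. On $|x|_\infty\le3R$, this gives

$$g(x)=\sum_\omega c_\omega\cos(\omega\cdot x+\varphi_\omega),\qquad\sum_\omega|c_\omega|(1+|\omega|)^2\le G_0=m^C.$$

The last sum is bounded by Riemann sums, so $G_0$ does not depend on $R$. Now fix a polynomial $R\ge2G_0+d+3$ satisfying (A1). This also fixes $\theta$.

Discard the frequencies above $CG_0/\theta$, leaving polynomially many. Replace each cosine by a piecewise linear interpolant of mesh $c\theta/G_0$, held constant outside the range needed. Compute all coefficients rationally, to sufficient inverse-polynomial accuracy, by quadrature. Up to a constant, we obtain

$$\tilde g(x)=\sum_j\alpha_j\,\sigma(\omega_j\cdot x+t_j).$$

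Its formal gradient is within $\theta/4$ of $\nabla g$ on $|x|_\infty\le3R$, and is bounded by $2G_0$ everywhere.

**Removing the offsets.** Add a weight $x_\circ$ and write $\bar x=(x_\circ,x)$. Put $\bar\xi_j=(t_j/X,\omega_j)$ for a large polynomial $X$, and consider the field

$$\sum_j\alpha_j\,\sigma'(\bar\xi_j\cdot\bar x)\,\bar\xi_j.$$

Its first coordinate is at most $1$ in absolute value. Its $x$-part is bounded by $2G_0$ for every $\bar x$. Indeed, the active kinks of each interpolant form an initial or a final segment, and all its coefficients sum to zero.

For $x_\circ>0$, the $x$-part equals $\nabla\tilde g(Xx/x_\circ)$. It is therefore within $\theta/2$ of $\nabla g(x)$ on the ball

$$\mathcal K=\{|\bar x-Xe_\circ|\le R\}.$$

**The dataset.** Append the following pairs $(\alpha_j,\bar\xi_j)$.

- Add $(-X,e_\circ)$ and $(X,-e_\circ)$. Together they contribute the constant field $-Xe_\circ$.
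- For each $i\le d$, add both pairs $(\pm M\sqrt{D_{ii}},\ e_\circ+e_i)$. Their fields cancel, and they are active throughout $\mathcal K$.

Here $M$ is a polynomial that is large compared with all previous quantities. Let $N$ be the total number of pairs. For a small $\iota>0$, define

$$\xi_j=\iota\bar\xi_j,\qquad y_j=-N\alpha_j/\iota.$$

The gradient of (3) is then

$$\nabla f_j(\bar x)=\bar x+N\alpha_j\,\sigma'(\bar\xi_j\cdot\bar x)\,\bar\xi_j+\iota^2\sigma(\bar\xi_j\cdot\bar x)\,\bar\xi_j .$$

Choose $\iota=1/\mathrm{poly}(n)$ with $5NM\iota^2\max_j|\bar\xi_j|^2\le\theta/2$. For $\eta\le1$, we have $|\bar x_{k+1}|\le(1-\eta/2)|\bar x_k|+2\eta NM$. From any initialization, the iterates thus remain in $|\bar x|\le5NM$ after a deterministic time. There the last term of the gradient has norm at most $\theta/2$.

**Admissibility.** For the comparison with Appendix B, define $\beta$ by $\beta^{-1}=\eta NM^2/b$. The centered step $\bar\zeta_k$ satisfies

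$$|\bar\zeta_k|\le C\eta NM=\frac{Cb}{\beta M}.$$

On $\mathcal K$, the covariance of its $x$-part is

$$\frac{\eta^2}b\big(2NM^2D+O(KM)\big)=\frac{2\eta}\beta\big(D+O(K/M)\big),$$

where $K$ is a polynomial independent of $M$. For $M$ large, (B1) therefore holds on $\mathcal K$.

**Confinement.** On $|\bar x|\le5NM$, the recursion reads

$$\bar x_{k+1}-Xe_\circ=(1-\eta)(\bar x_k-Xe_\circ)+\eta\,\bar h_k+\bar\zeta_k,\qquad|\bar h_k|\le2G_0+2.$$

Each coordinate of $\sum_{j<k}(1-\eta)^{k-1-j}\bar\zeta_j$ has total conditional variance at most $Cd/\beta$. By Freedman's inequality, this sum has norm at most $d$, except with probability $Cde^{-c\beta}$. Every sufficiently late window of $\mathcal T/\eta$ steps therefore lies in $\mathcal K$, except with probability $Cd\,\mathcal T\eta^{-1}e^{-c\beta}$.

**Conclusion.** Apply Proposition 15 on such a window, continuing the process as any admissible chain if it leaves $\mathcal K$. Since $\eta^{-1}=\beta\cdot\mathrm{poly}(n)$, the total failure probability is at most $e^{-c\beta}$ for all $\beta$ above a polynomial $\beta_0$.

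Otherwise, at the end of the window the answer coordinate is within $5\delta_0$ of its correct sign. Let $\xi_*$ be the unit vector of that coordinate, and put $\eta_0=b/(NM^2\beta_0)$. Then $\beta=\beta_0\eta_0/\eta$, and $e^{-c\beta}\le10^{-\eta_0/\eta}$. ∎
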